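# Six Replicates: The Sample Complexity of a Location-Scale Residual-Independence Query at Small Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery in location-scale noise models with hidden variables (LSNM-UV) repeatedly asks whether a response becomes independent of its candidate parents once a location and a scale are removed. We bound the number of samples that any method needs to answer this query. We assume $d$ regressors with a bounded density on the unit cube, sub-Gaussian noise, a bounded location, and a scale bounded above and below. The location, the scale and the conditional noise law are $L$-Lipschitz. Dependence must be detected when the Gaussian-kernel HSIC between the regressors and the standardized residual is at least $\delta$. For $\delta\le c(\log L)^{-6}$, every test needs $cL^{5d/6}$ samples. The hard instances oppose direct causes to hidden common causes, both on bow-free graphs. A test that never fits a residual succeeds with $\delta^{-C\log\log(1/\delta)}L^{5d/6}$ samples, so the exponent $5d/6$ is exact for small margins that shrink slowly with $L$. Estimating the HSIC uniformly to any vanishing accuracy needs $L^{d-o(1)}$ samples.

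## 1 Introduction

Functional-model methods for causal discovery regress a variable on candidate parents and test the residual for independence. This approach was developed for additive noise (Mooij et al., 2016), and extended to hidden variables (Maeda and Shimizu, 2021) and to location-scale noise (Immer et al., 2023). Anonymous (2026) combines the two extensions in LSNM-UV. That paper builds its search on a residual-independence oracle. It proves that a thresholded HSIC statistic eventually reproduces the oracle, under conditions that include convergence of the statistic to its population value (Condition C3). It gives no sample size. Recent efficient inference for residual HSIC, in the additive case, also starts from a fitted regression (Wornbard et al., 2026). Fitting an $L$-Lipschitz function of $d$ parents takes on the order of $L^d$ samples. To our knowledge, it has not been known how much of this cost a location-scale query requires.

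We answer this question for light-tailed noise, bounded mechanisms and small margins. Call responses *replicates* if their regressors nearly coincide.

(i) *Five replicates.* We construct a location-scale model and a confounded model whose laws on five replicates are exponentially close, although their noise shapes are polynomially far apart (Theorem 2).

(ii) *Six replicates.* Six replicates stably certify the location-scale property, with the noise law unknown and no structure imposed on the confounding (Theorem 3).

(iii) *Sample complexity.* These two facts give lower and upper bounds with the same exponent $5d/6$ (Theorem 1).

(iv) *Estimation.* A uniform version of Condition C3 needs $L^{d-o(1)}$ samples (Proposition 1). An analysis that goes through that condition therefore cannot reach the optimal exponent.

The closest earlier result on replicates is due to Vandermeulen and Scott (2019). They show that four replicates determine a finite mixture of linearly independent laws, and they build counterexamples from mixtures on a line of laws. We use the second device. Their four-replicate theorem does not apply here, because affine copies of one law form a continuum and can be linearly dependent. Reconstruction of an affine type from small samples (Zinger and Kagan, 1976; Small, 1983) assumes that all samples share one type, which is the hypothesis we test. Our proof of Theorem 3 adapts the flat-extension idea of Curto and Fialkow (1996). Statistics built from coinciding or neighbouring regressors appear in Einmahl and Van Keilegom (2008), Canonne et al. (2018) and Shen et al. (2020). The five-replicate example, the six-replicate inequality and the resulting exponent are new.

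## 2 Preliminaries

**The residual query.** Let $Y$ be an observed variable and $X=(x_1,\dots,x_d)$ its candidate parents. The oracle answers $1$ if $(Y-\tilde f(X))/\tilde g(X)\perp\!\!\!\perp X$ for some admissible $\tilde f$ and $\tilde g>0$, and $0$ otherwise. This is the query that the sink test of LSNM-UV issues before any parents have been found. We assume that the conditional mean and standard deviation are admissible.

**Dependence measure.** All kernels are Gaussian with unit bandwidth. Write $\kappa(w)=e^{-w^2/2}$, and let $\mu(P)$ be the kernel mean embedding of a law $P$ on $\mathbb R$. For independent $u,u'\sim P$, $v,v'\sim P'$ and $T\sim N(0,1)$, put

$$\rho(P,P')^2=\|\mu(P)-\mu(P')\|^2=E\kappa(u-u')-2E\kappa(u-v)+E\kappa(v-v')=E|\varphi_P(T)-\varphi_{P'}(T)|^2, \tag{1}$$

where $\varphi$ denotes a characteristic function. Then $\rho$ is a metric and $\rho^2\le2$.

Let $\Phi$ be the feature map of $X$, and let a residual $\eta$ have conditional law $P_x$ given $X=x$. The Hilbert–Schmidt independence criterion (Gretton et al., 2005) is

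$$D=\big\|E[(\Phi(X)-E\Phi(X))\otimes\mu(P_X)]\big\|^2.$$

Moving the centring to the second factor and using $\|\Phi\|=1$ gives

$$D\le E\|\mu(P_X)-E\mu(P_X)\|^2\le E\rho(P_X,P)^2\quad\text{for every law }P. \tag{2}$$

**Types and replicates.** For a law $Q$ with mean $b_Q$ and standard deviation $a_Q>0$, the *type* $P_Q$ is the law of $(Y-b_Q)/a_Q$ for $Y\sim Q$.

**Definition 2.1.** Let $\Pi$ be a finite measure on such laws. Its *$k$-replicate law* is $\Pi^{(k)}=\int Q^{\otimes k}\,d\Pi$. It is *pure of type $P$* if $P_Q=P$ for $\Pi$-almost every $Q$. If $\Pi$ is a probability measure, its *average type* is $\bar P(\Pi)=\int P_Q\,d\Pi$.

## 3 The Causal Model

Fix $d\ge1$ and a constant $M$ that is sufficiently large in terms of $d$. Positive constants $c,C$ depend only on $d$ and $M$, and may change from line to line.

Let $\mathcal P$ be the set of laws with mean $0$, variance $1$ and $Ee^{\eta^2/M}\le2$. Let $\mathcal Q$ be the set of laws $Q$ with $P_Q\in\mathcal P$, $|b_Q|\le M$ and $1/M\le a_Q\le M$.

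**Assumption 1 (The class $\mathcal C(L)$).** The regressor $X$ has a density at most $M$ on $[0,1]^d$, and

$$Y=f(X)+g(X)\,\eta,\qquad \eta\mid X=x\ \sim\ P_x\in\mathcal P,$$

with $|f|\le M$ and $1/M\le g\le M$. The maps $f$, $g$ and $x\mapsto P_x$ are $L$-Lipschitz for the maximum norm, the last in the Wasserstein distance $W_1$.

Here $f$ and $g$ are the conditional mean and standard deviation. Hidden variables can make the shape $P_x$ vary with $x$. An independent residual exists exactly when almost all conditional laws of $Y$ have the same type. So the oracle answers $1$ exactly when $P_X$ is almost surely constant.

**Definition 3.1.** The *sample complexity* $n^*(L,\delta)$ is the least $n$ for which some test on $n$ i.i.d. samples has the following property throughout $\mathcal C(L)$. It returns $1$ with probability at least $2/3$ when the oracle answers $1$, and it returns $0$ with probability at least $2/3$ when $D\ge\delta$.

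**Theorem 1 (Sample complexity).** *Let $L\ge C$ and $0<\delta\le1/100$.*

*(i) If $\delta\le c(\log L)^{-6}$, then $n^*(L,\delta)\ge cL^{5d/6}$. This holds even if every null is generated by edges $x_j\to Y$ without hidden variables, and every alternative by an LSNM-UV whose observed graph has only the edges $x_j\leftrightarrow Y$.*

*(ii) For every such $L$ and every $0<\delta\le1/100$, $n^*(L,\delta)\le\delta^{-C\log\log(1/\delta)}L^{5d/6}$.*

*Hence $n^*(L,\delta)=L^{5d/6+o(1)}$ as $L\to\infty$, provided that $\delta\le c(\log L)^{-6}$ and $\log(1/\delta)=o(\log L/\log\log L)$.*

The regressor space contains about $m=L^d$ cells on which the mechanisms can be chosen freely. Six samples first land in one cell when $n^6\approx m^5$. The next section explains why six is the relevant number.

## 4 What Replicates Reveal in the Population

### 4.1 Five replicates can hide confounding

**Theorem 2.** *For every integer $K\ge C$ there are probability measures $\Pi_0,\Pi_1$ on $\mathcal Q$, supported on three and four laws with continuous densities, such that $\Pi_0$ is pure and*

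$$\mathrm{TV}\big(\Pi_0^{(5)},\Pi_1^{(5)}\big)\le e^{-cK},\qquad \rho\big(\bar P(\Pi_0),\bar P(\Pi_1)\big)\ge cK^{-3}.$$

The construction uses three affine copies of one law that lie on a straight line. Let $\lambda=2^{-1/K}$, let $U_1,\dots,U_K$ be independent and uniform on $[-2,2]$, and put

$$R=\sum_{j=1}^K\lambda^jU_j.$$

If $\xi$ is an independent fair sign, then $\xi+\lambda^KU_K$ is uniform on $[-2,2]$. Therefore

$$\xi+R\overset{d}{=}R/\lambda. \tag{3}$$

This is the Bernoulli convolution of Wintner (1935). With $p$ the density of $R$, define

$$p_\tau(y)=\frac{1+\tau}2\,p(y-1)+\frac{1-\tau}2\,p(y+1).$$

By (3), the densities $p_{-1},p_0,p_1$ have the same type. The tensor $p_\tau^{\otimes5}$ is a polynomial of degree five in $\tau$, so its sixth difference vanishes:

$$\sum_{j=0}^6(-1)^j\binom6j\,p_{\tau_j}^{\otimes5}=0,\qquad \tau_j=\frac{j-3}2. \tag{4}$$

The odd indices give $\tau\in\{-1,0,1\}$, which is a location-scale model. The even indices give $\tau\in\{\pm\frac12,\pm\frac32\}$, where the shapes differ. The functions $p_{\pm3/2}$ are not densities, because they take negative values. Appendix A.1 shows that their negative mass is exponentially small, and computes the separation.

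### 4.2 Six replicates cannot

For an integer $r\ge2$, let $\mathcal H_r$ be the set of functions

$$h(y_1,\dots,y_6)=|y_1-y_2|^{i_1}\,|y_4-y_5|^{i_2}\,y_1^{i_3}\,y_3^{i_4}\,y_4^{i_5}\,y_6^{i_6}$$

with nonnegative integer exponents summing to at most $2r$. Put

$$\Delta_r(\Pi,\Pi_0)=\max_{h\in\mathcal H_r}\big|\Pi^{(6)}(h)-\Pi_0^{(6)}(h)\big|.$$

**Theorem 3 (Six-replicate stability).** *Let $\Pi$ and $\Pi_0$ be measures on $\mathcal Q$ of mass at most $M^5$, with $\Pi_0$ pure of type $P$. For every $r\ge C$,*

$$\int\rho(P_Q,P)^2\,d\Pi(Q)\le Ce^{-cr}+r^{Cr}\Delta_r(\Pi,\Pi_0)^{1/2}.$$

*In particular, $\Pi^{(6)}=\Pi_0^{(6)}$ implies that $\Pi$ is pure of type $P$.*

Under a fixed type, two replicates give an unbiased estimate of any polynomial in the location and scale. The product of such a polynomial with a moment of $Q$ can then be estimated in two ways: from the same two replicates, or with the help of a third. The two expectations agree under $\Pi_0$, and six replicates measure the square of their difference. If that square is small under $\Pi$ too, induction transfers products of arbitrarily many moments from $\Pi_0$ to $\Pi$. The proof is in Appendix A.2.

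## 5 Statistical Consequences

**From replicates to lower bounds.** We place independent draws from $\Pi_0$ or $\Pi_1$ on separated cubes.

**Lemma 1.** *For $L\ge C$ there are an integer $m\in[cL^d,CL^d]$ and a number $c_L\in[c,1]$ with the following property. Any two finitely supported probability measures $\Pi_0,\Pi_1$ on $\mathcal Q$ give two priors on $\mathcal C(L)$, indexed by $i\in\{0,1\}$, such that:*

*(a) for $k\ge1$ and $n\le m^{k/(k+1)}/10$, the two marginal laws of the sample are within $0.01+m\,\mathrm{TV}(\Pi_0^{(k)},\Pi_1^{(k)})$ in total variation;*

*(b) under prior $i$, with probability at least $0.99$,*

$$\big|\sqrt D-i\,c_L\,\rho(\bar P(\Pi_0),\bar P(\Pi_1))\big|\le20/\sqrt m;$$

*(c) if $\Pi_0$ is pure and all laws in both supports have continuous densities, then prior $0$ generates models with edges $x_j\to Y$ and no hidden variables, and prior $1$ generates LSNM-UV models whose observed graph has only the edges $x_j\leftrightarrow Y$.*

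Theorem 1(i) follows from Theorem 2 with $K$ of order $\log m$ (Appendix A.3).

**A test without residuals.** Partition $[0,1]^d$ into $m$ equal cubes. For $h\in\mathcal H_r$ compute

$$\widehat S_h=\frac{m^5}{n(n-1)\cdots(n-5)}\sum_{i_1,\dots,i_6\text{ distinct}}\mathbf 1\{X_{i_1},\dots,X_{i_6}\text{ lie in one cube}\}\,h(Y_{i_1},\dots,Y_{i_6}). \tag{5}$$

Let $\mathcal N_r$ be the set of vectors $(\Pi_0^{(6)}(h))_{h\in\mathcal H_r}$, as $\Pi_0$ ranges over pure measures on $\mathcal Q$ of mass at most $M^5$. The test returns $1$ if and only if $(\widehat S_h)_h$ is within distance $\beta$ of $\mathcal N_r$ in the maximum norm. Appendix A.4 chooses $m,r,\beta$ and proves Theorem 1(ii).

**Estimating the statistic.** Condition C3 of Anonymous (2026) asks for an estimate of the population HSIC. Uniformly over $\mathcal C(L)$, that is harder than answering the query.

**Proposition 1.** *For every $k\ge1$ there is $\delta_k>0$ such that the following holds for all large $L$. An estimator that satisfies $|\widehat D-D|\le\delta_k$ with probability at least $2/3$ throughout $\mathcal C(L)$ needs at least $cL^{dk/(k+1)}$ samples. Hence any accuracy that tends to zero as $L\to\infty$ needs $L^{d-o(1)}$ samples.*

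The proof is in Appendix A.5.

## 6 Discussion and Limitations

In the range of Theorem 1, the exponent $d$ required for estimating the statistic can be lowered to $5d/6$ for answering the query, and no further. For $d=1$, the hard instances oppose $x_1\to Y$ to $x_1\leftrightarrow Y$.

The matching lower bound needs a margin that shrinks polylogarithmically in $L$. For a small fixed margin we prove only that the exponent lies between $3d/4$ (Remark 1) and $5d/6$. The lower bounds use a regressor density that vanishes between cells, and we do not treat densities bounded away from zero. The results concern one oracle query. They do not use the residual irreducibility and faithfulness assumptions that turn oracle answers into a graph, and we have not verified those assumptions for the hard instances. The upper bound concerns sample size, and we make no claim about running time.

## References

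Anonymous. Beyond additivity: Causal discovery in location-scale noise models with hidden variables. Submitted to ICLR 2027, 2026.

C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing conditional independence of discrete distributions. In *STOC*, 2018.

R. E. Curto and L. A. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 119(568), 1996.

J. H. J. Einmahl and I. Van Keilegom. Tests for independence in nonparametric regression. *Statistica Sinica*, 18, 2008.

A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf. Measuring statistical dependence with Hilbert–Schmidt norms. In *ALT*, 2005.

A. Immer, C. Schultheiss, J. E. Vogt, B. Schölkopf, P. Bühlmann, and A. Marx. On the identifiability and estimation of causal location-scale noise models. In *ICML*, 2023.

N. L. Johnson and C. A. Rogers. The moment problem for unimodal distributions. *Annals of Mathematical Statistics*, 22, 1951.

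T. N. Maeda and S. Shimizu. Causal additive models with unobserved variables. In *UAI*, 2021.

J. M. Mooij, J. Peters, D. Janzing, J. Zscheischler, and B. Schölkopf. Distinguishing cause from effect using observational data: Methods and benchmarks. *JMLR*, 17, 2016.

Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 2020.

C. G. Small. Characterization of type from maximal invariant spectra. *Annals of Statistics*, 11:979–983, 1983.

G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

A. Wintner. On convergent Poisson convolutions. *American Journal of Mathematics*, 57, 1935.

J. Wornbard, Z. Shen, D. Meunier, and A. Gretton. Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526, 2026.

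A. A. Zinger and A. M. Kagan. A note on the problem of reconstructing the type of a distribution. *Teoriya Veroyatnostei i ee Primeneniya*, 21:398–401, 1976.

## A Technical Appendices

### A.1 Proof of Theorem 2

Let $\sigma^2=\operatorname{Var}R$, so that $K/3\le\sigma^2\le4K/3$. For $K\ge2$, the density $p$ is continuous, symmetric and log-concave, being a convolution of symmetric uniform densities.

**Step 1: the negative mass is small.** Consider the density proportional to $e^{y/2}p(y)$. It is log-concave, hence unimodal; let $y_0$ be a mode. It is the density of a sum of $K$ independent variables, each an exponentially tilted uniform on an interval $[-w,w]$ with $1\le w\le2$. Its mean is therefore at least $cK$, and its variance is at most $4K$. The mean and a mode of a unimodal law differ by at most $\sqrt3$ standard deviations (Johnson and Rogers, 1951). So $y_0\ge cK$ for large $K$.

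The function $e^{y/2}p(y)$ is nondecreasing up to $y_0$. Thus $p(y-1)\le e\,p(y+1)$ for $y\le y_0-1$. By symmetry, $p(y+1)\le e\,p(y-1)$ for $y\ge1-y_0$. Since $e<5$,

$$p_\tau(y)\ge0\qquad\text{for }|\tau|\le3/2,\ |y|\le y_0-1.$$

Also $|p_\tau|\le\frac52p_0$ everywhere. By (3), $p_0$ is the density of a sum of $K$ independent centred variables bounded by $2$. Hoeffding's inequality now bounds the negative mass of $p_\tau$ by $e^{-cK}$.

**Step 2: the two measures.** Let $\tilde Q_\tau$ be the signed measure with density $\sigma p_\tau(\sigma y)$. It has mass $1$, mean $\tau/\sigma$ and variance $1+(1-\tau^2)/\sigma^2$. Let $Q_\tau$ be its positive part, normalized to mass one. Both $Q_\tau$ and $|\tilde Q_\tau|$ are at most $\frac52\tilde Q_0$, and $\tilde Q_0$ is sub-Gaussian with an absolute constant. Step 1 and Cauchy–Schwarz give

$$\int(1+y^2)\,d|Q_\tau-\tilde Q_\tau|\le e^{-cK},\qquad|\tau|\le3/2. \tag{6}$$

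So $Q_\tau$ is uniformly sub-Gaussian, with mean tending to $0$ and variance tending to $1$. It lies in $\mathcal Q$ when $M$ and $K$ are large.

Let $\Pi_0$ give mass $\binom6j/32$ to $Q_{\tau_j}$ for odd $j$, and let $\Pi_1$ do the same for even $j$. For odd $j$ we have $Q_{\tau_j}=\tilde Q_{\tau_j}$, so $\Pi_0$ is pure by (3). Equations (4) and (6) give the total variation bound.

**Step 3: the separation.** Write $\tau=\sigma\zeta$. After standardization, the Fourier transform of $\tilde Q_\tau$ is

$$G_K(\zeta,t)=e^{-i\tau s}(\cos s+i\tau\sin s)\,Ee^{isR},\qquad s=\frac t{\sigma\sqrt{1+\sigma^{-2}-\zeta^2}}.$$

This is analytic in the disc $|\zeta|<1$. For small complex $s$ we have $Ee^{isR}=\exp(-\sigma^2s^2/2+O(K|s|^4))$. Hence, uniformly for complex $|\zeta|\le1/2$ and real $|t|\le1$,

$$G_K(\zeta,t)\to G(\zeta,t)=e^{-i\zeta t'}(1+i\zeta t')e^{-t'^2/2},\qquad t'=\frac t{\sqrt{1-\zeta^2}}.$$

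By Cauchy's formula, the $\zeta$-derivatives converge uniformly on $|\zeta|\le1/4$. The points $\tau_j/\sigma$ have spacing $1/(2\sigma)$, so

$$(2\sigma)^6\sum_{j=0}^6(-1)^j\binom6jG_K(\tau_j/\sigma,t)\to\partial_\zeta^6G(0,t)\quad\text{uniformly for }|t|\le1. \tag{7}$$

Expanding in $t$ gives $\log G=-t^2/2-i\zeta^3t'^3/3-\zeta^4t'^4/4+O(t^5)$. The coefficient of $t^4$ in $G$ is therefore

$$\frac18-\frac{\zeta^4}{4(1-\zeta^2)^2}=\frac18-\frac{\zeta^4}4-\frac{\zeta^6}2-\cdots. \tag{8}$$

So the limit in (7) is not identically zero on $[-1,1]$. By (6), for $|t|\le1$, the difference $\varphi_{\bar P(\Pi_1)}(t)-\varphi_{\bar P(\Pi_0)}(t)$ equals $1/32$ times the sum in (7), up to $O(e^{-cK})$. The last expression in (1) now gives $\rho^2\ge c\sigma^{-12}\ge cK^{-6}$. □

### A.2 Proof of Theorem 3

Write $\Delta=\Delta_r(\Pi,\Pi_0)$. We may assume $\Delta\le1$, since the left side is at most $2M^5$. The *weight* of a linear combination is the sum of the absolute values of its coefficients. Let $\epsilon_1,\epsilon_2$ be independent with law $P$. Every law in $\mathcal P$ satisfies $E\eta^{2l}\le2M^l\,l!$.

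**Step 1: two replicates represent polynomials in $(a,b)$.** Put $Z=\epsilon_1-\epsilon_2$ and

$$c_i=E|Z|^i,\qquad e_{il}=E[|Z|^i\epsilon_1^l]/c_i.$$

We have $c_0=1$ and $c_i\ge1$ for $i\ge2$. Hölder's inequality gives $c_1\ge(EZ^2)^{3/2}/(EZ^4)^{1/2}\ge c$.

Suppose $i+l\le r$, and split the numerator of $e_{il}$ at $|\epsilon_1|=r$. By Cauchy–Schwarz, the part with $|\epsilon_1|>r$ is at most $(Cr)^{r/2}e^{-r^2/(2M)}\le C$. Hence $|e_{il}|\le r^l+C$. So there is $B=r^{C}$ such that $\binom jl|e_{il}|\le B^l$ whenever $1\le l\le j$ and $i+j\le r$.

For $Y_1=b+a\epsilon_1$ and $Y_2=b+a\epsilon_2$ with $a>0$,

$$c_i^{-1}E\big[|Y_1-Y_2|^iY_1^j\big]=a^ib^j+\sum_{l=1}^j\binom jle_{il}\,a^{i+l}b^{j-l}.$$

For $i+j\le r$, define recursively in $j$

$$h_{ij}(y_1,y_2)=c_i^{-1}|y_1-y_2|^iy_1^j-\sum_{l=1}^j\binom jle_{il}\,h_{i+l,j-l}(y_1,y_2).$$

Then $Eh_{ij}(Y_1,Y_2)=a^ib^j$. The function $h_{ij}$ is a combination of terms $|y_1-y_2|^{i'}y_1^{j'}$ with $i'+j'=i+j$. Its weight is at most $C(2B)^j\le r^{Cr}$. This follows by induction, because $1+\sum_{l=1}^jB^l(2B)^{j-l}\le(2B)^j$.

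Extend $a^ib^j\mapsto h_{ij}$ linearly to a map $F\mapsto h_F$ on polynomials of degree at most $r$. For every $Q\in\mathcal Q$, put $[F](Q)=Q^{\otimes2}(h_F)$. Then $[1]=1$, and

$$[F](Q)=F(a_Q,b_Q)\quad\text{whenever }P_Q=P. \tag{9}$$

**Step 2: products of moments transfer.** Let $m_j(Q)=\int y^j\,dQ$. For $j\le r$ we have $|m_j|\le(Cr)^j$ on $\mathcal Q$. When $P_Q=P$, we have $m_j(Q)=F_j(a_Q,b_Q)$, where $F_j(a,b)=E(b+a\epsilon_1)^j$ has degree $j$ and weight at most $(Cr)^j$.

Take positive integers $j_1,\dots,j_k$ whose sum, the *total order*, is at most $r$. Put $G_0=1$, $G_l=F_{j_1}\cdots F_{j_l}$, and

$$R_l=m_{j_l}[G_{l-1}]-[G_l].$$

By (9), $R_l=0$ almost everywhere under $\Pi_0$. Moreover $R_l(Q)$ is the $Q^{\otimes3}$-integral of

$$y_3^{j_l}h_{G_{l-1}}(y_1,y_2)-h_{G_l}(y_1,y_2).$$

Multiply this function by its copy in $(y_4,y_5,y_6)$. The product is a combination of elements of $\mathcal H_r$ with weight at most $r^{Cr}$, and its $Q^{\otimes6}$-integral is $R_l(Q)^2$. Therefore

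$$\int R_l^2\,d\Pi\le r^{Cr}\Delta.$$

Next use the telescoping identity

$$m_{j_1}\cdots m_{j_k}=[G_k]+\sum_{l=1}^kR_l\,m_{j_{l+1}}\cdots m_{j_k}.$$

The integrals of $[G_k]$ under $\Pi$ and $\Pi_0$ differ by at most $r^{Cr}\Delta$. Applying Cauchy–Schwarz to the other terms gives

$$\Big|\int m_{j_1}\cdots m_{j_k}\,d(\Pi-\Pi_0)\Big|\le r^{Cr}\Delta^{1/2}. \tag{10}$$

This also holds for the empty product, because $1\in\mathcal H_r$.

**Step 3: approximating the distance by moments.** We show that $\Psi(Q)=\rho(P_Q,P)^2$ is uniformly within $Ce^{-cr}$ of a combination of products of total order at most $r$, with weight at most $r^{Cr}$.

The Laguerre polynomials $\mathsf L_j(x)=\sum_l\binom jl(-x)^l/l!$ satisfy, for $x\ge0$ and $0<\theta<1$,

$$(1-\theta)\sum_{j\ge0}\theta^j\mathsf L_j(x)=e^{-x\theta/(1-\theta)},\qquad|\mathsf L_j(x)|\le e^{x/2}$$

(Szegő, 1975, (5.1.9) and (7.21.3)). Take $\theta=M/(M+2)$. For an integer $s\ge2$, put

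$$\kappa_s(w)=(1-\theta)\sum_{j<s}\theta^j\mathsf L_j(w^2/M).$$

Then $|\kappa(w)-\kappa_s(w)|\le\theta^se^{w^2/(2M)}$. The coefficient of $w^{2l}$ in $\kappa_s$ is at most $1/l!$ in absolute value, because $(1-\theta)\sum_j\theta^j\binom jl=(M/2)^l$.

For independent $u,v$ with laws in $\mathcal P$,

$$Ee^{(|u|+|v|)^2/(2M)}\le4,\qquad E(|u|+|v|)^{2l}\le4(2M)^l\,l!. \tag{11}$$

Let $\Psi_s$ be obtained from $\Psi$ by replacing $\kappa$ with $\kappa_s$ in (1). By (11), $|\Psi-\Psi_s|\le16\theta^s$. Substitute $u=(Y-b_Q)/a_Q$ and expand the powers to get

$$\Psi_s(Q)=\sum_{i=0}^{2s}a_Q^{-i}B_i(Q).$$

Here $B_i$ is a combination of products of at most two central moments of $Q$, of total order $i$. Its coefficients depend only on $P$ and $s$. By (11) and the coefficient bound, $|B_i|\le C^s$ on $\mathcal Q$. Written in the raw moments $m_j$, it has total order $i$ and weight at most $s^{Cs}$.

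It remains to approximate $a_Q^{-i}$. Put

$$z=1-\frac{m_2-m_1^2}{M^2}\in[0,1-M^{-4}],\qquad\text{so that}\qquad a_Q^{-i}=M^{-i}(1-z)^{-i/2}.$$

Apply Cauchy's estimate on the circle $|z|=1-M^{-4}/2$. For $i\le2s$, the Taylor polynomial of degree $N$ has error at most $C^se^{-cN}$ on this interval, and its weight is at most $C^{s+N}$. Take $N=C_1s$, with the integer constant $C_1$ so large that substituting these polynomials changes $\Psi_s$ by at most $e^{-s}$. The result has total order at most $2s+2N$ and weight at most $s^{Cs}$. The choice $s=\lfloor r/(2+2C_1)\rfloor$ proves the claim.

Finally, $\Psi=0$ almost everywhere under $\Pi_0$. Applying (10) to the approximation gives the stated inequality. If $\Pi^{(6)}=\Pi_0^{(6)}$, let $r\to\infty$. □

### A.3 Proofs of Lemma 1 and Theorem 1(i)

*Proof of Lemma 1.* Let $\ell=\lfloor L/(8dM)\rfloor$ and $m=(2\ell)^d$. Put $x_j=u_j+\epsilon_j$, where $u_j$ is uniform on $\{i/(2\ell):0\le i<2\ell\}$ and $\epsilon_j$ is uniform on $[0,1/(4\ell)]$, all independent. Then $X$ is uniform on $m$ separated cubes, with density $2^d$. Call a cube *right* if $x_1\ge1/2$ on it, and *left* otherwise.

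Assign an independent law $Q_I$ to each cube $I$. Under prior $0$, all are drawn from $\Pi_0$. Under prior $1$, left cubes draw from $\Pi_0$ and right cubes draw from $\Pi_1$.

Let $(\psi_I)$ be a partition of unity with $\psi_I=1$ on $I$, formed from products of univariate functions that interpolate linearly across the gaps. It satisfies

$$\sum_I|\psi_I(x)-\psi_I(x')|\le8\ell d\,\|x-x'\|_\infty.$$

Set

$$f=\sum_I\psi_Ib_{Q_I},\qquad g=\sum_I\psi_Ia_{Q_I},\qquad P_x=\sum_I\psi_I(x)P_{Q_I}.$$

The set $\mathcal P$ is convex, and all three Lipschitz constants are at most $8\ell dM\le L$. So the model lies in $\mathcal C(L)$.

(a) The regressors have the same law under both priors. Some cube receives more than $k$ samples with probability at most $n^{k+1}/m^k\le0.01$. Condition on regressors for which this does not happen. The responses in different cubes are then independent, and those in one cube follow a marginal of $\Pi_0^{(k)}$ or $\Pi_1^{(k)}$. Summing total variation distances over the cubes proves (a).

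(b) Let $\Phi_I=E[\Phi(X)\mid X\in I]$. Then $\sqrt D$ is the norm of

$$\frac1m\sum_I(\Phi_I-E\Phi(X))\otimes\mu(P_{Q_I}).$$

The summands are independent and have norm at most $2$. By Chebyshev's inequality, this average is within $20/\sqrt m$ of its mean with probability at least $0.99$. Under prior $0$ the mean is zero. Under prior $1$ it is

$$\tfrac14(\Phi_{\rm right}-\Phi_{\rm left})\otimes\big(\mu(\bar P(\Pi_1))-\mu(\bar P(\Pi_0))\big),$$

where $\Phi_{\rm right}$ and $\Phi_{\rm left}$ embed the conditional laws of $X$ on the two halves. As $L\to\infty$, these laws converge weakly to the uniform laws on two different half-cubes. The Gaussian kernel is characteristic, so $c_L=\frac14\|\Phi_{\rm right}-\Phi_{\rm left}\|\ge c$.

(c) If $\Pi_0$ is pure, then $P_x$ is constant under prior $0$, and $Y=f(X)+g(X)\eta$ with independent noise.

Under prior $1$, treat $u_1,\dots,u_d$ as hidden variables. They determine the cube $I$. A continuous density $q$ equals $\int_0^\infty\mathbf 1\{q>t\}\,dt$, and each set $\{q>t\}$ is a countable union of disjoint bounded open intervals. So $Q_I$ is a mixture of uniform laws on intervals. Let one more independent hidden variable $u_0$ select the interval. With $u=(u_0,\dots,u_d)$, write $f^2(u)$ for its midpoint and $g^2(u)>0$ for its half-length. Then

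$$x_j=u_j+\epsilon_j,\qquad Y=f^2(u)+g^2(u)\,\epsilon_Y,\qquad\epsilon_Y\sim\mathrm{Unif}[-1,1],$$

is an LSNM-UV with the required law. Its observed graph has only the edges $x_j\leftrightarrow Y$. □

*Proof of Theorem 1(i).* Apply Lemma 1 to the measures of Theorem 2 with $k=5$. Choose $K=\lceil C\log m\rceil$ so that $me^{-cK}\le0.01$. Under prior $0$ the oracle answers $1$. Under prior $1$, with probability at least $0.99$,

$$\sqrt D\ge cK^{-3}-20/\sqrt m,$$

and so $D\ge c(\log L)^{-6}\ge\delta$.

A test as in Definition 3.1 would return $1$ with probability at least $2/3$ under prior $0$, and at most $1/3+0.01$ under prior $1$. For $n\le m^{5/6}/10$, part (a) says that these probabilities differ by at most $0.02$. This is a contradiction. Part (c) gives the stated graphs. □

**Remark 1 (Fixed margins).** Replace (4) by the fourth difference at $\tau=-1,-\frac12,0,\frac12,1$. All five functions $p_\tau$ are densities, so the resulting three-replicate laws agree exactly. The coefficient of $\zeta^4$ in (8) is nonzero, so Step 3 of Appendix A.1 shows that the average types differ for one fixed large $K$. Lemma 1 with $k=3$ then gives $n^*(L,\delta)\ge cL^{3d/4}$ for all $\delta\le c$.

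### A.4 Proof of Theorem 1(ii)

Use $m=\lceil L/\gamma\rceil^d$ equal cubes, with $\gamma\in(0,1)$ chosen below. Let $\pi_I=P(X\in I)\le M/m$, let $I(x)$ be the cube containing $x$, and let $Q_x$ be the law of $Y$ given $X=x$. Define a measure on $\mathcal Q$ by

$$\Pi(\cdot)=E\big[(m\pi_{I(X)})^5\,\mathbf 1\{Q_X\in\cdot\}\big].$$

Its mass is at most $M^5$. If the oracle answers $1$, then $\Pi$ is pure, so $(\Pi^{(6)}(h))_h\in\mathcal N_r$.

**Separation.** Suppose $D\ge\delta$. The cubes with $m\pi_I<\delta/4$ have total probability at most $\delta/4$. By (2) and $\rho^2\le2$, every law $P$ satisfies

$$\int\rho(P_Q,P)^2\,d\Pi\ge(\delta/4)^5(\delta-\delta/2)=2(\delta/4)^6.$$

Choose $r=\lceil C\log(1/\delta)\rceil$ so that the first term in Theorem 3 is at most $(\delta/4)^6$. That theorem then puts $(\Pi^{(6)}(h))_h$ at distance at least $3\beta$ from $\mathcal N_r$, where $\beta=r^{-C_2r}$ for a constant $C_2$. It now suffices to show that

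$$\max_{h\in\mathcal H_r}|\widehat S_h-\Pi^{(6)}(h)|\le\beta \tag{12}$$

with probability at least $2/3$.

**Bias.** From (5),

$$E\widehat S_h=m^5\sum_I\int_{I^6}(Q_{z_1}\otimes\cdots\otimes Q_{z_6})(h)\prod_{i=1}^6P(X\in dz_i).$$

Replacing every $Q_{z_i}$ by $Q_{z_1}$ gives exactly $\Pi^{(6)}(h)$. Within a cube, Assumption 1 gives $W_1(Q_{z_i},Q_{z_1})\le(M+2)\gamma$. Also

$$|h(y)-h(y')|\le C^r(1+\|y\|_1+\|y'\|_1)^{2r}\min\{1,\|y-y'\|_1\}.$$

Couple the coordinates optimally and apply Cauchy–Schwarz with the sub-Gaussian moment bounds. Since $m^5\sum_I\pi_I^6\le M^5$, the bias is at most $r^{Cr}\gamma^{1/2}$.

**Variance.** Let $n\ge\max\{12,m^{5/6}\}$. Terms of (5) with disjoint index sets are independent. For $1\le j\le6$, the fraction of pairs of terms that share exactly $j$ indices is at most $Cn^{-j}$. Both indicators in such a pair equal one only if $12-j$ regressors lie in one cube, which has probability at most $(M/m)^{11-j}$. Given the regressors, the second moment of $h$ is at most $r^{Cr}$. All terms have the same mean, so each covariance is at most the expected product. Hence

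$$\operatorname{Var}\widehat S_h\le r^{Cr}\sum_{j=1}^6\frac{m^{j-1}}{n^j}\le r^{Cr}\,\frac{m^{5/6}}n.$$

**Conclusion.** Take $\gamma=r^{-C_3r}$, with $C_3$ large enough that the bias is at most $\beta/2$. Take $n=\lceil r^{C_4r}m^{5/6}\rceil$. Since $|\mathcal H_r|\le(2r+1)^6$, Chebyshev's inequality and a union bound give (12) with probability at least $2/3$ when $C_4$ is large. Finally,

$$n\le r^{Cr}L^{5d/6}\le\delta^{-C\log\log(1/\delta)}L^{5d/6}.\qquad\square$$

### A.5 Proof of Proposition 1

For $\tau\in[-1,1]$, let $Q_\tau\in\mathcal Q$ be the law of a random sign with mean $\tau$ plus an independent standard normal variable. It is affine in $\tau$. The third moment of its type is

$$\frac{-2\tau(1-\tau^2)}{(2-\tau^2)^{3/2}},$$

which is not a polynomial in $\tau$. So there are $k+2$ points at which its divided difference of order $k+1$ is nonzero.

The coefficients of this divided difference annihilate polynomials of degree at most $k$. In particular, their positive and negative parts have equal mass. Normalize these parts to obtain $\Pi_0$ and $\Pi_1$. Then $\Pi_0^{(k)}=\Pi_1^{(k)}$, while the average types have different third moments.

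By Lemma 1(b), there is $\delta_k>0$ such that, for large $L$, we have $D\le\delta_k$ under prior $0$ and $D\ge4\delta_k$ under prior $1$, each with probability at least $0.99$. For an estimator with the stated accuracy, the event $\widehat D\le2\delta_k$ has probability at least $2/3-0.01$ under prior $0$ and at most $1/3+0.01$ under prior $1$. By Lemma 1(a), this is impossible when $n\le m^{k/(k+1)}/10$.

An accuracy that tends to zero eventually falls below each $\delta_k$, which gives the last assertion. □
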